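# Estimates of arbitrary rank for the concentration functions of sums of independent random vectors in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical estimates for the concentration function of a sum of $n$ independent random vectors are either of order $n^{-1/2}$ with absolute constants, or of order $n^{-d/2}$ with constants depending on the dimension $d$. We show that the two kinds can be combined in any separable normed space. Suppose that, for every subspace of dimension less than $r$, the expected number of symmetrized summands at distance more than $3\lambda$ from it is at least $m$. Then the sum falls in a given ball of radius $\lambda$ with probability at most $(cr/m)^{r/2}$, where $c$ is absolute. We prove a finer product form of this bound, with the best possible growth of the constant in $r$. Its version with truncated second moments holds exactly in the spaces of cotype 2. As an application, we extend to all normed spaces the inverse Littlewood–Offord theorem of Nguyen and Vu, in the form where the concentration is polynomially large and the accuracy is of the order of the radius.

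## 1. Introduction

Let $V$ be a separable real normed space with closed unit ball $B$, and let $Y_1,\dots,Y_n$ be independent random vectors in $V$. Their sum $S$ has distribution $F$ and concentration function
$$Q(F,\lambda)=\sup_{x\in V}\mathbf P(S\in x+\lambda B),\qquad \lambda>0.$$
Put $\widetilde Y_k=Y_k-Y_k'$, where $Y'_k$ is an independent copy of $Y_k$.

The Littlewood–Offord problem concerns the case $Y_k=X_ka_k$, where $a_k\in V$ are fixed and $X,X_1,\dots,X_n$ are i.i.d. real random variables. In this case we write $F_a$ for $F$ and put
$$p(\tau)=\mathbf P(|\widetilde X|>\tau),\qquad M(\tau)=\mathbf E\min\{1,\widetilde X^2/\tau^2\}.$$

Throughout, $c$ denotes positive absolute constants, not always the same. As in [1], $A\ll A'$ means $A\le cA'$, and $A\ll_r A'$ means $A\le c^rA'$. The Euclidean norm is $|\cdot|$, and $e_1,e_2,\dots$ are the coordinate vectors. For $j\ge1$ we define
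$$p_j(\tau)=\inf_{\dim E<j}\ \sum_{k=1}^n\mathbf P\big(\operatorname{dist}(\widetilde Y_k,E)>\tau\big),$$
$$M_j(\tau)=\inf_{\dim E<j}\ \sum_{k=1}^n\mathbf E\min\Big\{1,\frac{\operatorname{dist}(\widetilde Y_k,E)^2}{\tau^2}\Big\},$$
where $E$ runs over the linear subspaces of $V$. Both quantities are non-increasing in $j$.

Eliseeva [1] considered $V=\mathbf R^d$ and the matrix $\mathbb N=\sum a_ka_k^{\top}$. Refining results of Friedland and Sodin [2] and of Rudelson and Vershynin [3], she proved that
$$Q(F_a,\sqrt d)\ll_d M(1)^{-d/2}(\det\mathbb N)^{-1/2}+\exp(-c\,\alpha^2M(1))\tag{1}$$
under a Diophantine condition with parameter $\alpha$. She also contrasted two families of general inequalities.

In the first family, the constants do not involve the dimension. Kleitman [4], for random signs, and Kanter [5] obtained inequalities of the Kolmogorov–Rogozin type for arbitrary norms. In a Hilbert space, Siegel [6] proved a stronger bound in terms of truncated second moments. See [7] for recent work on the constants in that setting.

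**Proposition 1** ([6]). *If $V$ is a Hilbert space, then $Q(F,\lambda)\ll M_1(\lambda)^{-1/2}$.*

All these bounds have the exponent $1/2$. The second family, which goes back to Esséen [8] and Halász [9], has the exponent $d/2$ and constants depending on $d$. Here is a version due to Tao and Vu.

**Proposition 2** ([10, Theorem 1.4]). *Let $X=\pm1$ with equal probabilities. Suppose that every hyperplane through the origin of $\mathbf R^d$ is at distance at least $1$ from at least $m$ of the vectors $a_k$. Then $Q(F_a,1)\le C(d)\,m^{-d/2}$.*

Ferber, Jain and Zhao [11] obtained the bound $(cd/m)^{d/2}$ for the atoms of $F_a$ in this setting. Their estimate for balls is expressed through stable ranks and contains a factor $2^d$.

We ask whether one has to choose between the two families. Can the dimension be replaced, in both the exponent and the constant, by a freely chosen rank $r$? If so, in which spaces can $M$ take the place of $p$, as it does in (1)?

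Projecting onto $r$ dimensions does not answer these questions. Orthonormal vectors are mostly far from each subspace of bounded dimension, yet an orthogonal projection of bounded rank makes almost all of them short.

Our first result needs no assumption on the norm or on the distributions.

**Theorem 1.** *For all $\lambda>0$, $0<\varepsilon\le1$ and integers $r\ge1$,*
$$Q(F,\lambda)\ll_r\frac{(r/\varepsilon^3)^{r/2}}{\sqrt{p_1p_2\cdots p_r}},\qquad\text{where }p_j=p_j\big((2+\varepsilon)\lambda\big).$$
*In particular, $Q(F,\lambda)\le\big(cr/p_r(3\lambda)\big)^{r/2}$.*

The exponent and the factor $r^{r/2}$ are optimal. Take $V=\mathbf R^r$, $\varepsilon=1$ and positive integers $\ell_1\ge\dots\ge\ell_r$. Let $\ell_j$ of the summands be $\pm2\lambda\sqrt r\,e_j$, with independent fair signs. A subspace of dimension less than $j$ is at distance less than $r^{-1/2}$ from at most $j-1$ coordinate vectors. Hence
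$$p_j\ge\tfrac12(\ell_j+\dots+\ell_r),\qquad Q(F,\lambda)\ge c^r(\ell_1\cdots\ell_r)^{-1/2}.$$
For equal $\ell_j$, the two sides in Theorem 1 agree up to a factor $c^r$. For arbitrary $\ell_j$, they agree up to a factor depending only on $r$.

The number $2$ cannot be lowered either. For $Y_k=\pm\lambda e_k$ in $\ell_\infty^n$ we have $Q(F,\lambda)=1$, while $p_1(\tau)=n/2$ for all $\tau<2\lambda$. We do not treat the endpoint $\varepsilon=0$.

Recall that $V$ has *cotype 2 with constant $K$* if
$$\sum\|v_k\|^2\le K^2\,\mathbf E\Big\|\sum\xi_kv_k\Big\|^2$$
for all finite families $v_k\in V$, where the $\xi_k$ are independent fair signs. Hilbert spaces have $K=1$, and the spaces $L_q$, $1\le q\le2$, have $K\le\sqrt2$.

**Theorem 2.** *If $V$ has cotype 2 with constant $K$, then for all $\lambda>0$ and integers $r\ge1$,*
$$Q(F,\lambda)\ll_r\frac{(K^2r)^{r/2}}{\sqrt{M_1(\lambda)\cdots M_r(\lambda)}}.$$
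*Conversely, if $Q(F,\lambda)\le K_0M_1(\lambda)^{-1/2}$ for all $\lambda>0$ and all sums $\sum\xi_kv_k$ in $V$, then $V$ has cotype 2 with constant $2K_0$.*

Proposition 1 is the case $r=1$ in a Hilbert space. The example with the numbers $\ell_j$ shows that Theorem 2 is sharp in the same sense as Theorem 1.

For weighted sums, put
$$n_j=\min_{\dim E<j}\#\{k:\operatorname{dist}(a_k,E)\ge1\},\qquad N_j=\inf_{\dim E<j}\sum_k\min\{1,\operatorname{dist}(a_k,E)^2\}.$$

**Corollary 1.** *For all $\tau>0$ and integers $r\ge1$,*
$$Q(F_a,\tau/3)\ll_r\Big(\frac r{p(\tau)}\Big)^{r/2}\frac1{\sqrt{n_1\cdots n_r}}.$$
*If $V$ has cotype 2 with constant $K$, then also*
$$Q(F_a,\tau)\ll_r\Big(\frac{K^2r}{M(\tau)}\Big)^{r/2}\frac1{\sqrt{N_1\cdots N_r}}.$$

Suppose that $V$ is a Hilbert space, $\|a_k\|\le1$, and $\sigma_1\ge\sigma_2\ge\dots$ are the eigenvalues of $\mathbb N$. Then $N_j=\sigma_j+\sigma_{j+1}+\cdots$. Thus $N_1\cdots N_r$ is a substitute for $\det\mathbb N$ that remains meaningful in infinite dimension. Corollary 1 does not contain (1), which uses an arithmetic hypothesis and the larger radius $\sqrt d$.

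Theorem 1 also allows us to remove the dimension from results on the arithmetic structure of the weights. A symmetric generalized arithmetic progression (GAP) of rank $s$ and volume $\prod(2L_i+1)$ is a set
$$\Big\{\sum_{i=1}^s x_ig_i:\ x_i\in\mathbf Z,\ |x_i|\le L_i\Big\}.$$
Nguyen and Vu proved the following. We have removed their normalization $\sum|a_k|^2=1$ by scaling.

**Proposition 3** ([12, Corollary 2.10]). *Let $A>0$, $0<\delta<1$, and $\mathbf P(1\le|\widetilde X|\le C_X)\ge1/2$. Suppose that $a_k\in\mathbf R^d$, $\rho=Q(F_a,\lambda)\ge n^{-A}$ and $n^\delta\le n'\le n$. Then all but at most $n'$ of the $a_k$ lie within distance $\lambda$ of a symmetric GAP of rank at most $C$ and volume at most $C\max\{1,\rho^{-1}/\sqrt{n'}\}$. Here $C=C(A,\delta,C_X,d)$.*

**Theorem 3.** *Proposition 3 holds for weights $a_k$ in any normed space, with distance $3\lambda$ in place of $\lambda$ and with $C=C(A,\delta,C_X)$.*

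The accuracy cannot be improved to $o(\lambda)$, as the weights $\lambda e_k\in\ell_\infty^n$ with $X=\pm1$ show.

The proofs use relative entropy instead of characteristic functions. We condition on the event $S\in x+\lambda B$ and reveal the summands in a random order. This form of the chain rule is the area theorem of coding theory [13], and the control of conditional covariances by entropy is close in spirit to [14]. The weights $\varphi_k$ below are normed-space analogues of leverage scores. The way we add one fresh vector to a random sample is modelled on [15].

## 2. Proofs

We write $\mathrm D(\cdot\|\cdot)$ for relative entropy and $\mu$ for the uniform measure on a cube $\{-1,1\}^J$. We shall use the variational inequality
$$\int\varphi\,d\alpha\le \mathrm D(\alpha\|\beta)+\log\int e^{\varphi}\,d\beta.\tag{2}$$
Scalars are identified with multiples of the identity matrix, and $A_+$ is the positive part of a symmetric matrix $A$. Norms of operators into $V$ are taken with respect to the Euclidean norm on the domain.

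Let $U_1,\dots,U_n$ be independent labels, uniform on $[0,1]$ and independent of everything else. Put $I_t=\{k:U_k\le t\}$. For a probability measure $\pi$ on $\{-1,1\}^n$, define
$$h_\pi(t)=\sum_{k=1}^n\mathbf E\,\mathrm D\big(\pi(\xi_k\in\cdot\mid\xi_{(I_t\cup\{k\})^c})\,\big\|\,\mu\big),$$
where the expectation is over $I_t$ and $\xi\sim\pi$. By convexity of relative entropy, $h_\pi$ is non-increasing. Let $\pi_J$ denote the marginal of $\pi$ on $J$. The chain rule, applied in the order of decreasing labels, gives
$$\mathbf E\,\mathrm D(\pi_{I_t^c}\|\mu)=\int_t^1h_\pi(s)\,ds.\tag{3}$$

Put $\Sigma_I=\mathbf E_\pi\operatorname{Cov}(\xi_I\mid\xi_{I^c})$ and $\Sigma=\operatorname{Cov}_\pi(\xi)$. By Pinsker's inequality, a sign with mean $y$ has relative entropy at least $y^2/2$. Therefore
$$\mathbf E\operatorname{tr}(1-\Sigma_{I_t})=\mathbf E\sum_{k\in I_t}\big(\mathbf E_\pi[\xi_k\mid\xi_{I_t^c}]\big)^2\le2t\,h_\pi(t).\tag{4}$$

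The matrices $\Sigma_I$ may have eigenvalues greater than $1$, so (4) does not directly count their small eigenvalues. The next lemma does so while keeping the coefficient of $h_\pi(t)$, which determines the exponent $r/2$.

**Lemma 1.** *Let $A=(1-\Sigma)_+$. Then $\operatorname{tr}A^2\le8h_\pi(1/2)$. Moreover, for $0<t\le1$ and $0<\delta<1$,*
$$\mathbf E\operatorname{tr}(1-\delta-\Sigma_{I_t})_+\le2t\,h_\pi(t)+\frac{2t}{\delta}\,h_\pi(1/2).\tag{5}$$

*Proof.* Put $\zeta=\xi-\mathbf E_\pi\xi$ and $\Delta=\operatorname{tr}(1-\Sigma)\ge0$. Let $I=I_{1/2}$, and let $R$ and $R'$ be the coordinate projections onto $I$ and $I^c$. Conditional expectation is the best mean square predictor, so
$$\operatorname{tr}\Sigma_I\le\mathbf E_\pi\big|R\zeta+\tfrac12RAR'\zeta\big|^2\le\operatorname{tr}R\Sigma+\sum_{k\in I,\,l\notin I}A_{kl}\Sigma_{kl}+\tfrac14\operatorname{tr}(A^2R'\Sigma R').$$

We average the three terms over $I$. The first gives $(n-\Delta)/2$. Since $\operatorname{tr}A(1-\Sigma)=\operatorname{tr}A^2$ and $0\le A_{kk}\le1$, the second gives
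$$\tfrac14\Big(\sum_kA_{kk}(1-\Sigma_{kk})-\operatorname{tr}A^2\Big)\le\tfrac14(\Delta-\operatorname{tr}A^2).$$
The third gives $\frac1{16}\operatorname{tr}A^2(\Sigma+\operatorname{diag}\Sigma)\le\frac18\operatorname{tr}A^2$. Hence $\mathbf E\operatorname{tr}(1-\Sigma_I)\ge\frac18\operatorname{tr}A^2$, and the first assertion follows from (4).

Next, for any $I$, the matrix $\Sigma_I$ is dominated by the corresponding principal submatrix of $\Sigma$. Thus $\Sigma_I-1+\delta$ is dominated by the principal submatrix of $(\Sigma-1+\delta)_+$, and
$$\mathbf E\operatorname{tr}(\Sigma_{I_t}-1+\delta)_+\le t\operatorname{tr}(\Sigma-1+\delta)_+\le t\big(\delta n+\operatorname{tr}(1-\delta-\Sigma)_+\big)\le t\delta n+\frac{t\operatorname{tr}A^2}{4\delta}.$$
Here we used $\operatorname{tr}\Sigma\le n$ and $(y-\delta)_+\le y_+^2/(4\delta)$. To obtain (5), insert this bound and (4) into the identity
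$$\operatorname{tr}(1-\delta-\Sigma_I)_+=\operatorname{tr}(1-\Sigma_I)-\delta|I|+\operatorname{tr}(\Sigma_I-1+\delta)_+.\qquad\square$$

*Proof of Theorem 1.* It suffices to consider countably valued $Y_k$ and $\lambda=1$, and to prove the bound with $m_j=p_j(2+4\varepsilon)$ in place of $p_j$. Indeed, by separability, general $Y_k$ can be approximated within any $\eta>0$ by countably valued functions of themselves. This changes the radius by at most $n\eta$ and the distances by at most $2\eta$. For small $\eta$ the theorem then follows by scaling, with $\varepsilon/8$ in place of $\varepsilon$. We may assume that $m_r>0$.

Let $m(y)$ be the lower convex envelope of the points $(j,m_{j+1})$, $0\le j<r$, and $(r,0)$. Put $m(y)=0$ for $y>r$. Then $m$ is convex and non-increasing, and $m(j)\le m_{j+1}$ for all $j\ge0$. Between consecutive vertices $i<i'$ we have $m(y)\ge m_{i+1}(i'-y)/(i'-i)$. Since $m_{i+1}\ge m_j$ for $j>i$, integration gives
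$$\int_0^r\log m(y)\,dy\ge\sum_{j=1}^r\log m_j-r.\tag{6}$$

**Conditioning.** Put $\omega_k=(Y_k,Y_k')$ and $b_k=\widetilde Y_k/2$. With independent fair signs $\xi_k$, we may represent the sum as
$$S=\sum_k\frac{Y_k+Y_k'}2+\sum_k\xi_kb_k.$$
Fix $x$ with $\mathbf P(S\in x+B)=e^{-L}>0$, and let $\nu$ be the law of $(\omega,\xi)$ conditioned on this event. Its entropy relative to the original law is $L$. From now on, $\mathbf E$ averages over $\nu$ and the labels. Define
$$h(t)=\mathbf E\,h_{\nu(\cdot\mid\omega)}(t),\qquad g(t)=\sum_k\mathbf E\,\mathrm D\big(\nu(\omega_k\in\cdot\mid\omega_{I_t\setminus\{k\}})\,\big\|\,\mathcal L(\omega_k)\big),$$
where $\mathcal L(\omega_k)$ is the original law of $\omega_k$. Reveal the $\omega_k$ in the order of increasing labels, and then use (3) for the signs. This gives
$$L=\int_0^1\big(g(t)+h(t)\big)\,dt.\tag{7}$$

For $I\subset\{1,\dots,n\}$, let $T_Iz=\sum_{k\in I}z_kb_k$, $z\in\mathbf R^I$. We introduce the effective rank
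$$w(I)=\min\big\{\operatorname{tr}W:\ 0\le W\le1,\ \|T_I(1-W)^{1/2}\|\le1+\varepsilon\big\},$$
where $W$ is a symmetric matrix on $\mathbf R^I$. Fix a minimizer $W_I$ depending only on $I$ and $\omega_I$, and put $\bar w(t)=\mathbf E\,w(I_t)$. We shall show that $h(t)$ is large if $\bar w(t)$ is large, and that $g(t)$ is large if $\bar w(t)$ is small.

**The signs.** Form $\Sigma_I$ for the measure $\pi=\nu(\cdot\mid\omega)$. Let $f$ be a linear functional of norm at most $1$, and let $\theta=(f(b_k))_{k\in I}$. Under $\nu$, the variable $f(S)$ lies in an interval of length $2$. Its conditional variances are therefore at most $1$, so $\langle\Sigma_I\theta,\theta\rangle\le1$. Taking the supremum over $f$, we get
$$\|T_I\Sigma_I^{1/2}\|\le1.\tag{8}$$
If $0<\delta\le\varepsilon/2$, then $(1-\delta)^{-1/2}\le1+\varepsilon$. By (8), the matrix $W=(1-\Sigma_I/(1-\delta))_+$ is admissible in the definition of $w(I)$. Hence $(1-\delta)w(I)\le\operatorname{tr}(1-\delta-\Sigma_I)_+$, and (5) yields
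$$h(t)\ge(1-\delta)\frac{\bar w(t)}{2t}-\frac{h(1/2)}\delta,\qquad0<\delta\le\varepsilon/2.\tag{9}$$

**The pairs $\omega_k$.** Fix $I$ and $\omega$. Let $s_i$ be the eigenvalues of $W_I$, and let $v_i$ be corresponding orthonormal eigenvectors. For $0<u<1$, put
$$E_u=\operatorname{span}\{T_Iv_i:\ 1-s_i<u\}\subset V.$$
For $z\in\mathbf R^I$, the admissibility of $W_I$ gives
$$\operatorname{dist}(T_Iz,E_u)^2\le4\sum_{i:\,1-s_i\ge u}\frac{\langle z,v_i\rangle^2}{1-s_i}.$$
Consequently,
$$\int_0^1\dim E_u\,du\le w(I),\qquad\int_0^1\operatorname{dist}(T_Iz,E_u)^2\,du\le4|z|^2.\tag{10}$$

For $k\in J$, put $\varphi_k(J)=(W_J)_{kk}\in[0,1]$. This is a function of $\omega_J$ only.

Take any index $k$, which may or may not belong to $I$, and replace $\omega_k$ by a fresh variable with law $\mathcal L(\omega_k)$. Mark with a hat the objects computed for $J=I\cup\{k\}$ after this replacement, and let $\widehat{\mathbf E}$ average over the fresh variable. The subspaces $E_u$ are left unchanged.

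For $z\in\mathbf R^J$, let $z^\circ\in\mathbf R^I$ agree with $z$ on $I\setminus\{k\}$ and vanish elsewhere. Then $(1-z_k)\hat b_k=(\hat b_k-\widehat Tz)+T_Iz^\circ$, so
$$(1-|z|)\operatorname{dist}(\hat b_k,E_u)\le\|\hat b_k-\widehat Tz\|+\operatorname{dist}(T_Iz^\circ,E_u).\tag{11}$$

Choose $z=\widehat We_k$. Then $|z|^2\le\hat\varphi_k$ and $\|\hat b_k-\widehat Tz\|\le1+\varepsilon$. Suppose first that $|z|\le\varepsilon/6$. If $\operatorname{dist}(\hat b_k,E_u)>1+2\varepsilon$, then (11) gives $\operatorname{dist}(T_Iz^\circ,E_u)\ge\varepsilon/2$. By (10), the set of such $u$ has measure at most $16|z|^2/\varepsilon^2$. If instead $|z|>\varepsilon/6$, its measure is at most $1\le36|z|^2/\varepsilon^2$. In both cases,
$$\hat\varphi_k\ge\frac{\varepsilon^2}{36}\int_0^1\mathbf 1\{\operatorname{dist}(2\hat b_k,E_u)>2+4\varepsilon\}\,du.$$
The vector $2\hat b_k$ has the original law of $\widetilde Y_k$. By the definition of $m_j$, Jensen's inequality and (10),
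$$\sum_{k=1}^n\widehat{\mathbf E}\hat\varphi_k\ge\beta\int_0^1m(\dim E_u)\,du\ge\beta\,m(w(I)),\qquad\beta=\frac{\varepsilon^2}{36}.\tag{12}$$

Apply (2) to each term of $g(t)$, with the function $-\varphi_k(I_t\cup\{k\})$ of $\omega_k$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we obtain
$$g(t)\ge\sum_k\mathbf E\Big(\tfrac12\widehat{\mathbf E}\hat\varphi_k-\varphi_k(I_t\cup\{k\})\Big).$$
The event $k\in I_t$ has probability $t$ and is independent of $I_t\setminus\{k\}$. Thus (12) and Jensen's inequality give
$$g(t)\ge\frac\beta2\,m(\bar w(t))-\frac1t\,\mathbf E\sum_{k\in I_t}\varphi_k(I_t).\tag{13}$$
The last expectation equals $\bar w(t)$. We keep only the following weaker consequence, with $\gamma=\beta/2$, because it will also be available for Theorem 2:
$$g(t)+h(t/2)\ge\gamma\,m(\bar w(t))-\frac{1+\bar w(t)}t.\tag{14}$$

**Integration.** Put
$$t_0=\frac\varepsilon{10},\qquad\delta(t)=\frac\varepsilon2\sqrt{t/t_0},\qquad q(t)=\Big(h(t)-\frac r{2t}\Big)_+.$$
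Let $v(t)$ be the length of the set $\{y\in[0,r):\gamma t\,m(y)\ge4r\}$, which is an initial segment of $[0,r)$. We claim that, for $0<t\le t_0$,
$$g(t)+h(t)-q(t)+\tfrac12q(t/2)\ge(1-\delta(t))\frac{v(t)}{2t}-\frac{h(1/2)}{\delta(t)}.\tag{15}$$

Note that $h(t)-q(t)=\min\{h(t),r/(2t)\}\ge0$. If $\bar w(t)\ge v(t)$, then (15) follows from (9) and $v(t)\le r$. If $\bar w(t)<v(t)$, then $\gamma\,m(\bar w(t))\ge4r/t$ and $1+\bar w(t)\le2r$. So (14) gives $g(t)+h(t/2)\ge2r/t$, and hence $g(t)+q(t/2)\ge r/t$. The left side of (15) is then at least $r/(2t)$, which proves the claim.

We integrate (15) over $(0,t_0)$. The two terms containing $q$ make a non-positive total contribution. Since $h$ is non-increasing,
$$\int_0^{t_0}\frac{h(1/2)}{\delta(t)}\,dt=\frac25\,h(1/2)\le\int_{t_0}^{1/2}h(t)\,dt.$$
Also $\int_0^{t_0}\delta(t)\,dt/t=\varepsilon\le1$. Using (7), Fubini's theorem and (6), we obtain
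$$2L\ge\int_0^{t_0}\frac{v(t)}t\,dt-r\ge\int_0^r\log\frac{\gamma t_0\,m(y)}{4r}\,dy-r\ge\sum_{j=1}^r\log\frac{\gamma t_0\,m_j}{4e^2r}.$$
As $x$ was arbitrary,
$$Q(F,1)\le\Big(\frac{40e^2r}{\gamma\varepsilon}\Big)^{r/2}\frac1{\sqrt{m_1\cdots m_r}}.\tag{16}$$
It remains to substitute $\gamma=\varepsilon^2/72$. $\square$

For Theorem 2 we need one more lemma. It uses Talagrand's inequality [16], in the form given in [17, Corollary 4.10]: a convex $\sigma$-Lipschitz function $\Phi$ with median $\Phi_0$ under $\mu$ satisfies
$$\mu(|\Phi-\Phi_0|\ge y)\le4\exp\big(-y^2/(16\sigma^2)\big).$$

**Lemma 2.** *Let $V$ have cotype 2 with constant $K$, and let $T:\mathbf R^n\to V$ be linear. Suppose that $\pi$ is a probability measure on $\{-1,1\}^n$ under which $T\xi$ lies in a fixed translate of $B$. Then*
$$\sum_{k=1}^n\min_{z\in\mathbf R^n}\big(\|Te_k-Tz\|^2+|z|^2\big)\ll K^2\big(1+h_\pi(1/2)\big).$$

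*Proof.* Put $H=1+h_\pi(1/2)$ and $\zeta=\xi-\mathbf E_\pi\xi$. Then $\|T\zeta\|\le2$, and $\|T\Sigma^{1/2}\|\le1$ as in (8).

Let $\Pi$ be the spectral projection of $\Sigma$ for the eigenvalues less than $1/2$. By Lemma 1, $\operatorname{rank}\Pi\ll H$. The operator $G=T(1-\Pi)$ has norm at most $\sqrt2$. The vector $\zeta$ lies almost surely in the range of $\Sigma$. With the inverse taken on that range,
$$\mathbf E_\pi\|T\Pi\zeta\|^2\le\mathbf E_\pi|\Sigma^{-1/2}\Pi\zeta|^2\le\operatorname{rank}\Pi.$$
Hence $\mathbf E_\pi\|G\zeta\|^2\ll H$.

Let $J=I_{1/2}^c$, and let $R_J$ be the coordinate projection onto $J$. We have
$$GR_J\zeta=\mathbf E_\pi[G\zeta\mid\xi_J]-G\,\mathbf E_\pi[R_{J^c}\zeta\mid\xi_J].$$
By (4), the mean square of $|\mathbf E_\pi[R_{J^c}\zeta\mid\xi_J]|$, averaged also over $J$, is at most $h_\pi(1/2)$. So the function $\Phi_J(\xi_J)=\|GR_J(\xi-\mathbf E_\pi\xi)\|$ satisfies
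$$\mathbf E\int\Phi_J^2\,d\pi_J\ll H.\tag{17}$$

This function is convex and $\sqrt2$-Lipschitz. If $\Phi_0$ is its median under $\mu$, Talagrand's inequality gives $\int\exp(c(\Phi_J-\Phi_0)^2)\,d\mu\le2$ for a small absolute $c$. By (2),
$$\int(\Phi_J-\Phi_0)^2\,d\pi_J\ll1+\mathrm D(\pi_J\|\mu).$$
Therefore
$$\int\Phi_J^2\,d\mu\ll1+\Phi_0^2\ll1+\mathrm D(\pi_J\|\mu)+\int\Phi_J^2\,d\pi_J.$$
By (3), $\mathbf E\,\mathrm D(\pi_J\|\mu)\le h_\pi(1/2)$. Together with (17), this gives $\mathbf E\int\Phi_J^2\,d\mu\ll H$.

The cotype inequality, convexity and the symmetry of $\mu$ imply
$$\sum_{k\in J}\|Ge_k\|^2\le K^2\int\|GR_J\xi\|^2\,d\mu\le K^2\int\Phi_J^2\,d\mu.$$
Averaging over $J$, we get $\sum_k\|Ge_k\|^2\ll K^2H$. Now take $z=\Pi e_k$ in the $k$-th minimum, and note that $\sum_k|\Pi e_k|^2=\operatorname{rank}\Pi$ and $K\ge1$. $\square$

*Proof of Theorem 2.* We follow the proof of Theorem 1 with $\lambda=1$, $\varepsilon=1$ and $m_j=M_j(1)$. The reduction to countably valued vectors remains valid because $\min\{1,y^2\}$ is Lipschitz. Relations (6)–(11) are unchanged. This time we put
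$$\varphi_k(J)=\min_{z\in\mathbf R^J}\big(\|b_k-T_Jz\|^2+|z|^2\big).$$
This is again a function of $\omega_J$, and the choice $z=e_k$ shows that it is at most $1$.

Use the minimizer $z$ for $\hat\varphi_k$ in (11). If $|z|\le1/2$, then (10) and (11) give
$$\int_0^1\operatorname{dist}(2\hat b_k,E_u)^2\,du\le32\big(\|\hat b_k-\widehat Tz\|^2+4|z|^2\big)\le128\,\hat\varphi_k.$$
If $|z|>1/2$, then $\hat\varphi_k>1/4$. In both cases,
$$\hat\varphi_k\ge\frac1{128}\int_0^1\min\{1,\operatorname{dist}(2\hat b_k,E_u)^2\}\,du.$$
Thus (12) and (13) hold with $\beta=1/128$.

Apply Lemma 2 to $T_I$ and $\pi=\nu(\xi_I\in\cdot\mid\omega,\xi_{I^c})$, where $I=I_t$. A uniformly random subset of $I_t$ is distributed as $I_{t/2}$, and its part outside $\{k\}$ is independent of the event $k\in I_t$. It follows that $\mathbf E\,h_\pi(1/2)=t\,h(t/2)$. Hence (13) becomes
$$g(t)\ge\frac1{256}\,m(\bar w(t))-K_1\Big(\frac1t+h(t/2)\Big),\qquad K_1=cK^2\ge1.$$
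Dividing by $K_1$ and using $g\ge0$, we obtain (14) with $\gamma=1/(256K_1)$. Inequality (16) was deduced from (6), (7), (9) and (14) alone, so it proves the first assertion.

For the converse, put $\sigma^2=\mathbf E\|\sum\xi_kv_k\|^2$ and $\lambda=2\sigma$. Then $Q(F,\lambda)\ge3/4$ by Chebyshev's inequality. Since $\|v_k\|\le\sigma$, we have $M_1(\lambda)=\sum\|v_k\|^2/(2\sigma^2)$. The assumed inequality now gives $\sum\|v_k\|^2\le\frac{32}9K_0^2\sigma^2\le4K_0^2\sigma^2$. $\square$

*Proof of Corollary 1.* We have $\operatorname{dist}(\widetilde Y_k,E)=|\widetilde X_k|\operatorname{dist}(a_k,E)$, so $p_j(\tau)\ge p(\tau)\,n_j$. The inequality $\min\{1,yz\}\ge\min\{1,y\}\min\{1,z\}$ for $y,z\ge0$ gives $M_j(\tau)\ge M(\tau)N_j$. Apply Theorem 1 with $\varepsilon=1$, and Theorem 2. $\square$

*Proof of Theorem 3.* We may replace the space by the span of the $a_k$. We may also assume that $n$ exceeds a constant depending on $A$ and $\delta$, since otherwise the GAP generated by all the $a_k$ will do.

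Take $r=\lceil4A/\delta\rceil$. Theorem 1 with $\varepsilon=1/2$ gives
$$p_r(5\lambda/2)\ll r\rho^{-2/r}\le rn^{\delta/2}.$$
Since $\mathbf P(|\widetilde X|\ge1)\ge1/2$, there is a subspace $E$ of dimension $d<r$ such that all but at most $n'/2$ of the $a_k$ are within $5\lambda/2$ of points $a_k'\in E$. If $d=0$, we are done.

Otherwise, choose an Auerbach basis $v_1,\dots,v_d$ of $E$, so that the $v_i$ and their coordinate functionals all have norm $1$. Extend these functionals by the Hahn–Banach theorem. They define a map $\Lambda:V\to\mathbf R^d$ of norm at most $\sqrt d$. The map $\iota y=\sum y_iv_i$ satisfies $\iota\Lambda=\mathrm{id}$ on $E$ and $\|\iota y\|\le\sum|y_i|$.

The sum $\sum X_k\Lambda a_k$ has concentration at least $\rho$ at radius $\lambda\sqrt d$. Apply Proposition 3 to it, with $\delta/2$ and $n'/2$ in place of $\delta$ and $n'$. We get a symmetric GAP $\mathcal P_0\subset\mathbf R^d$ of the required rank and volume, with constants depending only on $A$, $\delta$ and $C_X$, because $d<r$. For all but at most $n'$ indices $k$, the point $a'_k$ is defined and $\Lambda a_k'$ is within $4\lambda\sqrt d$ of $\mathcal P_0$.

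Put
$$\mathcal P_1=\frac\lambda d\,\{-N,\dots,N\}^d,\qquad N=\lceil4d^{3/2}\rceil.$$
Each of these points $\Lambda a'_k$ differs from a point of $\mathcal P_0+\mathcal P_1$ by at most $\lambda/(2d)$ in every coordinate. Hence $a_k'$ is within $\lambda/2$, and $a_k$ is within $3\lambda$, of the symmetric GAP $\iota(\mathcal P_0+\mathcal P_1)$. Adding $\mathcal P_1$ increases the rank by $d$ and multiplies the volume by $(2N+1)^d$. Both quantities are bounded in terms of $A$ and $\delta$. $\square$
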